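# Finding any checkerboard pattern is hard: an all-or-nothing theorem for consistent biclustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biclustering is consistent if every feature and every sample has its strictly largest average expression in its own bicluster. Trapp, Prokopyev and Busygin proved that it is $NP$-hard to find the largest submatrix with a consistent biclustering that partially respects a given classification. We show that neither the classification nor the size requirement is needed. For every fixed number $r\ge2$ of biclusters, it is $NP$-hard to distinguish matrices that admit a consistent biclustering from matrices in which *no submatrix* admits one, even when the entries are polynomially bounded integers. Hence the largest such submatrix cannot be approximated within any factor unless $P=NP$. We also prove that deciding whether a whole 0–1 matrix admits a consistent biclustering is $NP$-complete for every fixed $r\ge2$. Finally, feasibility of the fractional 0–1 program for unsupervised biclustering is strongly $NP$-complete for every fixed $r\ge 2$ and every fixed positive rational parameter of separation.

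*Keywords: consistent biclustering, computational complexity, inapproximability, fractional 0–1 programming*

## 1 Introduction

Consider a data matrix $A=(a_{ij})_{m\times n}$ whose rows are features and whose columns are samples. Throughout the paper, $r\ge2$ is a fixed integer.

**Definition 1** *A biclustering of $A$ with $r$ biclusters is a list $((\mathcal S_1,\mathcal F_1),\ldots,(\mathcal S_r,\mathcal F_r))$ in which the sets $\mathcal S_k$ are nonempty and partition the columns, and the sets $\mathcal F_k$ are nonempty and partition the rows.*

Busygin, Prokopyev and Pardalos [3] called a biclustering *consistent* if each row and each column has a larger average in its own bicluster than in any other. After reordering, such a matrix displays a checkerboard pattern. In microarray analysis, the pattern links each class of samples to the genes that are over-expressed in it. Real data seldom satisfy the criterion exactly, so one discards rows and columns as outliers and looks for a large submatrix that does.

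The complexity of consistent biclustering was raised as an open question in [3]. Trapp, Prokopyev and Busygin [11, Theorem 2] gave what they describe as a partial answer. They proved $NP$-completeness of the *conditionally biclustering-admitting submatrix* (CBASM) problem, in which $r=2$, some rows and columns are classified in advance, and a submatrix of prescribed size is sought. That theorem does not say whether one can recognize the matrices that admit a consistent biclustering, or whether one can find a smaller consistent submatrix when the largest is out of reach.

We settle both points. Our main result, Theorem 1, states that it is $NP$-hard to tell whether the entire matrix admits a consistent biclustering or none of its submatrices does. No classification is supplied, $r\ge2$ is any fixed number, and the entries are polynomially bounded integers. Theorem 2 shows that recognition remains $NP$-complete for 0–1 matrices. Theorem 3 shows that the optimization model of [11], with a fixed positive rational parameter of separation, has a strongly $NP$-complete feasibility problem.

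Section 2 reviews earlier work, and Section 3 fixes the notation. The main theorem is proved in Section 4. Section 5 treats 0–1 data, and Section 6 treats the parameter of separation. Section 7 closes with open questions.

## 2 Related Work

The closest result is the theorem of [11] just described. Its proof is a reduction from Balanced Complete Bipartite Subgraph. Every row and column is classified in advance, and each edge of the input graph gives a consistent $2\times2$ submatrix. The difficulty of those instances therefore comes from the size requirement.

Kundakcioglu and Pardalos [6] proved $NP$-hardness of supervised feature selection for consistent biclustering, including its additive and multiplicative variants; see also the account of Mucherino and Cafieri [8]. There the classes of the samples are given, and the number of retained features is maximized. We are not aware of an earlier hardness result for recognizing biclustering-admitting matrices, or for the existence of a consistent submatrix.

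Similar conditions occur elsewhere. Bazgan, Chlebíková and Dallard [2] study partitions of a graph into two proportionally dense subgraphs. The sign vectors in Section 5 are strictly stable states of a bidirectional associative memory in the sense of Kosko [5]. We do not use results from either area.

Our reductions start from One-in-Three 3SAT [4, 9]. Lemma 2 treats products of variables as new unknowns, as in the method of Sherali and Adams [10]. Austrin and Khot [1] used such a lift to control solutions of a homogeneous system in which the homogenizing variable vanishes, and Lemma 2 adapts their idea to the integers. We also use the standard device of packing several equations into the digits of one, familiar from Karp's reduction to Knapsack [7].

## 3 Consistent Biclustering

We refer to both rows and columns as *lines*. A *selection* is a biclustering of a submatrix of $A$. The lines of that submatrix are *selected*. For a selection, define
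$$c_{ik}=\frac1{|\mathcal S_k|}\sum_{j\in\mathcal S_k}a_{ij},\qquad d_{jk}=\frac1{|\mathcal F_k|}\sum_{i\in\mathcal F_k}a_{ij}.$$

**Definition 2** ([3]) *A selection is consistent if, for all $k\ne l$,*
$$c_{ik}>c_{il}\quad(i\in\mathcal F_k),\qquad d_{jk}>d_{jl}\quad(j\in\mathcal S_k).\tag{1}$$
*A matrix is $r$-admitting if it has a consistent selection with $r$ biclusters in which every line is selected.*

Any two biclusters of a consistent selection form a consistent selection on their own. For two biclusters, (1) has a convenient signed form. Assign to each line $\ell$ an integer $z_\ell$ as follows:

- $z_i=|\mathcal F_2|$ for $i\in\mathcal F_1$, and $z_i=-|\mathcal F_1|$ for $i\in\mathcal F_2$;
- $z_j=|\mathcal S_2|$ for $j\in\mathcal S_1$, and $z_j=-|\mathcal S_1|$ for $j\in\mathcal S_2$;
- $z_\ell=0$ if $\ell$ is not selected.

The values $z_\ell$ sum to zero over the rows, and also over the columns. The *field* of a row $i$ is $\varphi_i=\sum_j a_{ij}z_j$. The field of a column $j$ is $\varphi_j=\sum_i a_{ij}z_i$.

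**Lemma 1** *A selection with two biclusters is consistent if and only if $z_\ell\varphi_\ell>0$ for every selected line $\ell$.*

**Proof.** We have $\varphi_i=|\mathcal S_1||\mathcal S_2|(c_{i1}-c_{i2})$ and $\varphi_j=|\mathcal F_1||\mathcal F_2|(d_{j1}-d_{j2})$. ■

## 4 Computational Complexity

We study the following promise problem.

**Instance**: An $n\times n$ matrix $A$ with entries in $\{0,1,\ldots,n^{26}\}$, for which one of the following holds:

- (YES) $A$ is $r$-admitting;
- (NO) no submatrix of $A$ is $r$-admitting.

**Question**: Which of the two holds?

**Theorem 1** *For every fixed $r\ge2$, this problem is $NP$-hard under deterministic polynomial-time many-one reductions.*

We reduce from **One-in-Three 3SAT** without negated literals, which is $NP$-complete [9], [4, problem LO4]:

**Instance**: Variables $1,\ldots,\nu$ and a nonempty collection of clauses, each a set of three variables.
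**Question**: Is there a truth assignment that makes exactly one variable of each clause true?

Let $\Gamma$ be the coefficient matrix of the equations $\xi_0+\xi_a+\xi_b+\xi_c=0$, one for each clause $\{a,b,c\}$. Negating $\xi$ if necessary, we may take $\xi_0=1$ and read $+1$ as true. Thus
$$\text{the instance is satisfiable}\iff \Gamma\xi=0\ \text{ for some }\xi\in\{\pm1\}^{\nu+1}.\tag{2}$$

The proof of Theorem 1 occupies Sections 4.1–4.4.

### 4.1 A Homogeneous Linear System

Unselected lines will correspond to zero coordinates. We therefore need a system in which even a solution with zeros certifies satisfiability.

**Lemma 2** *One can construct in polynomial time a system of $h\ge2$ homogeneous linear equations in $p\ge8$ unknowns, with integer coefficient vectors $e_1,\ldots,e_h$ satisfying $\|e_b\|_1\le6$, such that:*

*(a) if the instance is satisfiable, the system has a solution in $\{\pm1\}^p$ whose coordinates sum to zero;*

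*(b) if the system has a nonzero solution in $\{\alpha,0,-\beta\}^p$ for some $\alpha,\beta>0$, the instance is satisfiable.*

**Proof.** Take unknowns $x_k,y_{kl},w_{kl}$ for $0\le k,l\le\nu$. Write $x=(x_l)_l$ and $y_k=(y_{kl})_l$, and impose
$$\Gamma x=0,\qquad \Gamma y_k=0,\qquad 2w_{kl}=y_{kl}+x_k+x_l-x_0\qquad\text{for all }k,l.\tag{3}$$
For each of these unknowns, add a companion unknown and an equation saying that the two sum to zero.

For (a), take $\xi$ from (2) with $\xi_0=1$, and put $x=\xi$ and $y_{kl}=\xi_k\xi_l$. Then $w_{kl}=1$ if $\xi_k=\xi_l=1$, and $w_{kl}=-1$ otherwise. The companions make the total sum zero.

For (b), some unknown and its companion are nonzero, so $\alpha=\beta$. Rescale so that all values lie in $\{0,\pm1\}$.

Suppose that $x_k-x_0$ is odd for some $k$. By (3), $y_{kl}+x_l$ is odd for every $l$, so it equals $\pm1$. Hence $\xi=y_k+x$ satisfies (2).

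Otherwise all $x_k$ have the parity of $x_0$. If $x_0\ne0$, then $\xi=x$ satisfies (2). If $x_0=0$, then $x=0$ and $y_{kl}=2w_{kl}$, which forces $y_{kl}=w_{kl}=0$. The whole solution would then be zero, contrary to assumption. ■

### 4.2 The Data Matrix

The matrix will contain $2h$ blocks of $p$ lines, arranged in a cycle. Its smallest terms make each block copy the sign pattern of the preceding block. Its larger terms make block $b$ verify equation $e_b$, for $1\le b\le h$. To arrange this, we fold the cycle onto a path, whose vertices we call levels.

Put
$$N=hp,\qquad K=G=N^2,\qquad M=N^7,\qquad H=N^{21}.$$
Note that $N\ge2p\ge16$.

The lines are the pairs $(b,v)$ with *block* $b\in\{-h+1,\ldots,h\}$ and *position* $v\in\{1,\ldots,p\}$. A line is a row if $b$ is even and a column if $b$ is odd, so the matrix is $N\times N$. The block indices $b\pm1$ are taken modulo $2h$. Since $h\ge2$, these two blocks are distinct.

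The *level* of block $b$, and of its lines, is $|b|$. Levels $0$ and $h$ contain one block each, and the other levels contain two. Consecutive blocks of the cycle lie on consecutive levels.

We need three ingredients.

- The *weight* of line $(b,v)$ is $u_{bv}=K^2+e_{bv}$ if $b\ge1$, and $u_{bv}=K$ if $b\le0$. Thus $1\le u_{bv}\le2N^4$.
- For odd $d$, let
$$L(d)=\begin{cases}0,&d\le-3,\\ 1,&d=-1,\\ M,&d=1,\\ M+1,&d\ge3.\end{cases}$$
- For a row $i$ and a column $j$, let $T_{ij}=1$ if these two lines are, in either order, $(b,v)$ and $(b+1,v')$ with $v\le v'$. Otherwise let $T_{ij}=0$.

For a row $i$ on level $\lambda$ and a column $j$ on level $\mu$, define
$$a_{ij}=Hu_i+G\,u_iu_j\,L(\lambda-\mu)+T_{ij}.\tag{4}$$
The last two terms are nonnegative, and their sum is at most $4N^{10}(N^7+1)+1\le N^{18}$. Hence $1\le a_{ij}\le N^{26}$. The matrix is computable in polynomial time.

Fix any selection with two biclusters, and note that $|z_\ell|\le N$. Write $z_b=(z_{bv})_v$ and $\sigma_b=\sum_v z_{bv}$. Define
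$$X_\lambda=\sum_{\ell\text{ on level }\lambda}u_\ell z_\ell,\qquad Y=\sum_{\lambda\text{ even}}X_\lambda,$$
with $X_\lambda=0$ outside $0\le\lambda\le h$. Define also
$$R_\lambda=X_{\lambda+1}+MX_{\lambda-1}+(M+1)(X_{\lambda-3}+X_{\lambda-5}+\cdots),\tag{5}$$
$$\tau_{bv}=\sum_{v'\le v}z_{b-1,v'}+\sum_{v'\ge v}z_{b+1,v'}.\tag{6}$$
All these quantities are integers, and
$$|X_\lambda|\le 2p\cdot2N^4\cdot N<M,\qquad |\tau_{bv}|\le(p+1)N<G.\tag{7}$$

**Lemma 3** *The following hold for every selection with two biclusters.*

*(a) $X_\lambda=0$ if and only if $\sigma_b=0$ for each block $b$ on level $\lambda$ and, when $\lambda\ge1$, also $e_\lambda\cdot z_\lambda=0$.*

*(b) If the selection is consistent, then $Y=0$.*

*(c) If $Y=0$, every line has field*
$$\varphi_{bv}=(-1)^b\,G\,u_{bv}R_{|b|}+\tau_{bv}.\tag{8}$$

**Proof.** (a) For $1\le\lambda\le h-1$ we have
$$X_\lambda=K^2\sigma_\lambda+K\sigma_{-\lambda}+e_\lambda\cdot z_\lambda .$$
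Here $|e_\lambda\cdot z_\lambda|\le6N<K$ and $|\sigma_{-\lambda}|\le pN<K$. If $X_\lambda=0$, reduction modulo $K$ gives $e_\lambda\cdot z_\lambda=0$. Dividing by $K$ and reducing again gives $\sigma_{-\lambda}=0$, and then $\sigma_\lambda=0$. The converse is immediate. The same argument applies to $X_0=K\sigma_0$ and $X_h=K^2\sigma_h+e_h\cdot z_h$.

(b) The first term of (4) contributes $HY$ to the field of every column. The other terms contribute at most $N\cdot N\cdot N^{18}<H$ in absolute value. If $Y\ne0$, all columns have fields of the same sign. By Lemma 1 this is impossible, because $\mathcal S_1$ and $\mathcal S_2$ are both nonempty.

(c) The first term of (4) contributes $Hu_i\sum_jz_j=0$ to a row and $HY=0$ to a column. The last term contributes $\tau_{bv}$. For a row $i$ on level $\lambda$, the middle term contributes
$$Gu_i\sum_{\mu\text{ odd}}L(\lambda-\mu)X_\mu=Gu_iR_\lambda.$$
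For a column $j$ on level $\mu$, we use $Y=0$ to write the contribution of the middle term as
$$Gu_j\sum_{\lambda\text{ even}}\bigl(L(\lambda-\mu)-M-1\bigr)X_\lambda=-Gu_jR_\mu.\qquad■$$

We will also use the following consequence of (6). If $\sigma_{b+1}=0$, then
$$\tau_{bv}=z_{b-1,v}+\sum_{v'<v}\bigl(z_{b-1,v'}-z_{b+1,v'}\bigr).\tag{9}$$

### 4.3 Two Biclusters

**Lemma 4** *If the instance is satisfiable, the matrix (4) is 2-admitting. If any submatrix of (4) is 2-admitting, the instance is satisfiable.*

**Proof.** For the first assertion, take a solution $\eta\in\{\pm1\}^p$ from Lemma 2(a). Put line $(b,v)$ in the first bicluster if $\eta_v=1$, and in the second otherwise. All four clusters have size $N/2$, so $z_b=(N/2)\eta$ for every $b$. By Lemma 3(a), all $X_\lambda$ vanish, and hence so do $Y$ and all $R_\lambda$. Equations (8) and (9) give $\varphi_{bv}=z_{b-1,v}=z_{bv}$. The biclustering is consistent by Lemma 1.

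For the second assertion, fix a consistent selection. By Lemma 3, equation (8) holds. Call a level *active* if it contains a selected line. We first observe that
$$\text{if level }\lambda\text{ is active and }R_\lambda\ne0,\text{ then }\operatorname{sgn}X_\lambda=(-1)^\lambda\operatorname{sgn}R_\lambda.\tag{10}$$
Indeed, by (7) and (8), every line on that level has a field of sign $(-1)^\lambda\operatorname{sgn}R_\lambda$. Every selected line $\ell$ on the level has $z_\ell$ of this sign, and the weights are positive.

Let $\lambda_0$ be the lowest active level. Let $\lambda_1$ be the largest integer such that all of $\lambda_0,\ldots,\lambda_1$ are active. We call these levels the *run*. No line lies on a level below $\lambda_0$ and is selected, and no line on level $\lambda_1+1$ is selected.

*Step 1: the run has at least two levels.* Otherwise a selected line on level $\lambda_0$ would have $R_{\lambda_0}=0$ and no selected line in either neighboring block. Its field would be zero, contradicting Lemma 1.

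*Step 2: $X_\lambda=0$ for all $\lambda\le\lambda_1+1$.* This is clear for $\lambda<\lambda_0$. Suppose that $X_{\lambda_0}\ne0$. By (5) and (7),
$$R_{\lambda_0+1}=X_{\lambda_0+2}+MX_{\lambda_0}$$
has the sign of $X_{\lambda_0}$. Level $\lambda_0+1$ is active, so (10) gives
$$\operatorname{sgn}X_{\lambda_0+1}=(-1)^{\lambda_0+1}\operatorname{sgn}X_{\lambda_0}.$$
But $R_{\lambda_0}=X_{\lambda_0+1}$. Applying (10) on level $\lambda_0$ now gives $\operatorname{sgn}X_{\lambda_0}=-\operatorname{sgn}X_{\lambda_0}$, a contradiction. Hence $X_{\lambda_0}=0$.

Next suppose that $\lambda$ belongs to the run and $X_\mu=0$ for all $\mu\le\lambda$. Then $R_\lambda=X_{\lambda+1}$. If this number were nonzero, (10) would give $X_\lambda\ne0$. Thus $X_{\lambda+1}=0$, and Step 2 follows by induction.

In particular, $R_\lambda=0$ throughout the run. By Lemma 3(a), $\sigma_b=0$ for every block on a level at most $\lambda_1+1$. Equations (8) and (9) therefore show that every line in the run has field
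$$\varphi_{bv}=z_{b-1,v}+\sum_{v'<v}\bigl(z_{b-1,v'}-z_{b+1,v'}\bigr).\tag{11}$$

*Step 3: the run contains every level.* Let $v$ be the smallest position of a selected line in the run, and let $(b,v)$ be such a line. Each of the blocks $b\pm1$ either lies in the run or has no selected lines. So the sum in (11) vanishes, and $\varphi_{bv}=z_{b-1,v}$.

This field is nonzero, so $(b-1,v)$ is selected. Its level is active and adjacent to $|b|$, and hence belongs to the run. Repeating the argument around the cycle reaches all $2h$ blocks. Consequently (11) holds for every line, and all $X_\lambda$ vanish.

*Step 4: $\operatorname{sgn}z_{bv}\in\{0,\pm1\}$ does not depend on $b$.* We use induction on $v$. Suppose that the claim holds at all positions $v'<v$. Blocks $b-1$ and $b+1$ both consist of rows or both consist of columns. Equal signs in these blocks therefore mean equal values, so the sum in (11) vanishes and $\varphi_{bv}=z_{b-1,v}$.

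If some line $(b,v)$ is selected, Lemma 1 shows that $(b-1,v)$ is selected with the same sign. Going around the cycle proves the claim at $v$. If no line at position $v$ is selected, the claim is trivial.

*Step 5: a solution of the system.* There are $h$ row blocks and $h$ column blocks, so Step 4 gives $|\mathcal F_k|=|\mathcal S_k|$ for $k=1,2$. Hence all the vectors $z_b$ equal one nonzero vector
$$\eta\in\{|\mathcal F_2|,\,0,\,-|\mathcal F_1|\}^p.$$
Since all $X_\lambda$ vanish, Lemma 3(a) gives $e_\lambda\cdot\eta=0$ for $\lambda=1,\ldots,h$. By Lemma 2(b), the instance is satisfiable. ■

### 4.4 Any Fixed Number of Biclusters

**Proof of Theorem 1.** Let $A$ be the matrix (4). Let $A'$ be the block-diagonal matrix with blocks $A$ and the identity matrix of order $r-2$. Its order is $n=N+r-2$, and its entries lie in $\{0,\ldots,n^{26}\}$.

Suppose that the instance is satisfiable. Take a consistent biclustering of $A$ from Lemma 4, and make each new diagonal entry a bicluster of its own. Every line has a positive average in its own bicluster, and all the new comparisons are with zero. Thus $A'$ is $r$-admitting.

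Conversely, suppose that $A'$ has a consistent selection with $r$ biclusters. All entries are nonnegative, so every selected line has a positive average in its own bicluster. A selected new row must therefore share a bicluster with the column containing its only nonzero entry. The same holds for a selected new column. Hence at most $r-2$ biclusters contain new lines. Two of the remaining biclusters form a consistent selection of $A$, and the instance is satisfiable by Lemma 4. ■

**Corollary 1** *Fix $r\ge2$, and consider matrices with polynomially bounded integer entries.*

*(a) Deciding whether a matrix is $r$-admitting is $NP$-complete, and so is deciding whether it has an $r$-admitting submatrix.*

*(b) Unless $P=NP$, no polynomial-time algorithm finds a consistent selection, of any size, in every $r$-admitting matrix.*

*(c) Unless $P=NP$, the maximum number of rows, columns, lines or entries of an $r$-admitting submatrix cannot be approximated within any finite factor in polynomial time. Here the maximum is zero if there is no such submatrix.*

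**Proof.** A selection can be checked in polynomial time, so (a) follows from Theorem 1. An algorithm as in (b) would decide the promise problem: run it for its time bound and check its output. For (c), the optimum is positive on YES instances and zero on NO instances. ■

For $r=2$, both problems in (a) are cases of CBASM with an empty prior classification. One requires all rows and columns, and the other requires at least two of each. Thus Theorem 1 implies Theorem 2 of [11].

## 5 0–1 Data Sets

With two biclusters, the gap of Theorem 1 cannot be obtained using 0–1 matrices unless $P=NP$.

**Proposition 1** *A 0–1 matrix has a 2-admitting submatrix if and only if it has a $2\times2$ submatrix that is a permutation matrix.*

**Proof.** A $2\times2$ permutation matrix is 2-admitting. If there is no such submatrix, then in every submatrix the supports of the rows are nested. The smallest support is either empty, giving a zero row, or nonempty, giving a column of ones. A constant line violates (1). ■

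Recognition nevertheless remains hard.

**Theorem 2** *For every fixed $r\ge2$, it is $NP$-complete to decide whether a 0–1 matrix is $r$-admitting.*

We first construct a matrix of signs.

**Lemma 5** *From an instance of One-in-Three 3SAT without negated literals, one can construct in polynomial time a $\pm1$ matrix $Q$ that has an all-ones row and a row containing both signs, such that:*

*(a) if the instance is satisfiable, there are $\pm1$ vectors $f,s$ with $f_i(Qs)_i>0$ and $s_j(Q^Tf)_j>0$ for all $i,j$;*

*(b) if $Qs$ has no zero coordinate for some $\pm1$ vector $s$, the instance is satisfiable.*

**Proof.** Let $q=2(\nu+1)$. The columns of $Q$ consist of the set $V=\{0,\ldots,\nu,\bar0,\ldots,\bar\nu\}$, a set $U$ of $q$ auxiliary columns, and two final columns. Fix $\omega\in\{\pm1\}^U$ with coordinate sum zero.

Let $\mathcal I$ consist of the empty set and the sets $\{0,a,b,c\}$, one for each clause $\{a,b,c\}$. For $I\in\mathcal I$, let $g_I\in\{\pm1\}^V$ equal $-1$ exactly on $I$. There are two kinds of rows, and repeated rows are kept.

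- *Path rows.* For each $I\in\mathcal I$ and $\varepsilon,\varepsilon'\in\{\pm1\}$, start with $(\varepsilon g_I,\varepsilon'\omega,1,1)$. Change its negative entries to $+1$ one at a time, first in $U$ and then in $V$. Include every vector on this path, from the initial vector to the all-ones vector. Let $P$ be the total number of path rows.
- *Support rows.* For each $k\in\{0,\ldots,\nu\}$ and $\varepsilon\in\{\pm1\}$, include $P$ copies of the row that equals $+1$ at $k$, $-1$ at $\bar k$, $\varepsilon$ on the rest of $V$, $\varepsilon\omega$ on $U$, and $(\varepsilon,-\varepsilon)$ on the final columns.

For (a), take $\xi$ from (2). Put $s_k=\xi_k$ and $s_{\bar k}=-\xi_k$, and let all other coordinates of $s$ be $+1$. Then $g_I\cdot s_V=0$ for every $I\in\mathcal I$. Along each path, the inner product with $s$ starts at $2$, increases to $q+2$ while $U$ is changed, and remains at least $2$ while $V$ is changed. A support row with index $k$ has inner product $2\xi_k$. So we may take $f=+1$ on the path rows and $f=\xi_k$ on the support rows with index $k$.

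It remains to check $Q^Tf$. The support rows contribute $2Ps_j$ at each $j\in V$ and zero elsewhere. The path rows contribute at most $P$ in absolute value at each $j\in V$, and exactly $P$ at each final column.

For $j\in U$, pair the paths that differ only in $\varepsilon'$. They have equal lengths because $\omega$ sums to zero. In coordinate $j$, one path is $+1$ throughout and the other ends with $+1$. Their total contribution is therefore positive. This proves (a).

For (b), note that the number of columns is even, so the coordinates of $Qs$ are even. At consecutive rows of a path they differ by exactly $2$. Since none is zero, the sign is constant along each path. All paths end at the all-ones vector, so after negating $s$ if necessary, every path row has a positive inner product with $s$.

Given $I$, choose $\varepsilon,\varepsilon'$ so that $\varepsilon g_I\cdot s_V\le0$ and $\varepsilon'\omega\cdot s_U\le0$. The first row of this path gives $|g_I\cdot s_V|<2$. This inner product is even, so it is zero. Therefore
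$$2\sum_{j\in I}s_j=(g_\emptyset-g_I)\cdot s_V=0\qquad(I\in\mathcal I),$$
and $(s_0,\ldots,s_\nu)$ satisfies (2). ■

**Proof of Theorem 2.** Membership in $NP$ is clear. Let $J$ be the all-ones matrix of the same size as $Q$, and form the 0–1 matrix
$$\frac12\begin{pmatrix}J+Q&J-Q\\ J-Q&J+Q\end{pmatrix}.$$
Its lines come in complementary pairs, which we call *twins*. Fix twin columns $j_0,j_1$. Append two *extra rows*, one equal to $1$ except for a zero at $j_0$, and the other equal to $1$ except for a zero at $j_1$. Call the resulting matrix $B$. We claim that $B$ is 2-admitting if and only if the instance is satisfiable.

Suppose that the instance is satisfiable, and take $f,s$ from Lemma 5(a). Assign the original rows according to $(f,-f)$ and the columns according to $(s,-s)$. Put each extra row in the bicluster that does not contain its zero. The clusters have equal sizes on each side, so we may rescale $z$ to take the values $\pm1$.

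The original rows have fields $(Qs,-Qs)$, and an extra row with its zero at $j$ has field $-z_j$. The original rows contribute $(Q^Tf,-Q^Tf)$ to the column fields. The extra rows contribute $z_j$ at $j\in\{j_0,j_1\}$ and zero elsewhere. All the signs required by Lemma 1 are correct.

Conversely, take a consistent biclustering of $B$ with two biclusters. Complementary lines have opposite fields, so they lie in different biclusters. This applies to twin rows, and also to $j_0,j_1$, which are still complementary in $B$. The extra rows have fields $-z_{j_0}$ and $-z_{j_1}$, so they too lie in different biclusters.

It follows that $|\mathcal F_1|=|\mathcal F_2|$, and that $z$ sums to zero over the original rows and over the extra rows separately. Thus every pair of twin columns has opposite fields. The restriction of $z$ to the columns is then a positive multiple of $(s,-s)$ for some $\pm1$ vector $s$. The row fields are nonzero, so $Qs$ has no zero coordinate. Lemma 5(b) proves the claim.

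To pass to general $r$, we need two properties of $B$.

First, $B$ is not $r'$-admitting for any $r'\ge3$. An extra row would attain the largest possible average, namely $1$, on at least two column clusters.

Second, the bipartite graph formed by the ones of $B$ is connected. The all-ones row of $Q$ and its twin connect the first and the second half of the columns, respectively. A row of $Q$ with both signs joins the two halves, and every row of $B$ contains a one.

Let $B$ have size $m\times n$, and put $D=(m+n)^2$. Form the block-diagonal matrix $B'$ from $B$ and $r-2$ all-ones blocks of size $D\times D$. If $B$ is 2-admitting, then making each new block a bicluster shows that $B'$ is $r$-admitting.

Now suppose that $B'$ is $r$-admitting. Identical lines lie in the same cluster by (1), and every line has a positive average in its own bicluster. Hence each new block lies entirely in one bicluster. Call a bicluster *heavy* if it contains a new block, and *light* otherwise. There are at least two light biclusters.

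A row of $B$ in a heavy bicluster has average at most $n/D\le1/n$ there. If it had a one in a column of a light bicluster, its average in that bicluster would be at least $1/n$, contradicting (1). The same argument, with $m$ in place of $n$, applies to columns.

By connectivity, if one line of $B$ lies in a heavy bicluster, then all do. This is impossible, since light biclusters are nonempty. The light biclusters therefore form a consistent biclustering of the whole of $B$. By the first property there are exactly two of them, so $B$ is 2-admitting. ■

## 6 The Parameter of Separation

The fractional 0–1 program in [11, constraints (19)–(22)] replaces (1) with a multiplicative margin $t>0$. Its feasibility problem is as follows.

**Instance**: A matrix with positive integer entries.
**Question**: Is there a selection with $r$ biclusters such that, for all $k\ne l$,
$$c_{ik}\ge(1+t)c_{il}\quad(i\in\mathcal F_k),\qquad d_{jk}\ge(1+t)d_{jl}\quad(j\in\mathcal S_k)?\tag{12}$$

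**Theorem 3** *For every fixed $r\ge2$ and every fixed rational $t>0$, this problem is strongly $NP$-complete.*

**Proof.** Membership in $NP$ is clear. Let $A$ be an instance of the problem in Theorem 1. Put $W=n^{26}$ and $\delta=1/n^2$, and let $\Lambda$ be the least integer greater than $rn(1+t)(2+t)W/t$. Make $r$ copies of each line, and define
$$a'_{(i,k),(j,l)}=\begin{cases}(1+t)(\Lambda+a_{ij}-\delta),&k=l,\\ \Lambda+a_{ij},&k\ne l.\end{cases}$$
Multiplication by $n^2$ and by the denominator of $t$ turns these entries into polynomially bounded positive integers, and does not affect (12). We show that $A'$ is feasible if and only if $A$ has a consistent selection with $r$ biclusters.

In a consistent selection of $A$, each strict inequality in (1) holds with a margin of at least $\delta$. Using copy $k$ of each line of the $k$-th bicluster therefore gives a selection of $A'$ that satisfies (12).

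For the opposite direction, take a selection of $A'$ satisfying (12). Fix a selected row and a bicluster other than its own. Let $\theta$ be the fraction of columns in its own bicluster that share its copy index. Let $\theta'$ be the corresponding fraction in the other bicluster.

Each entry of $A'$ is within $(1+t)W$ of $(1+t)\Lambda$ if the copy indices agree, and within $(1+t)W$ of $\Lambda$ otherwise. Thus (12) implies
$$\Lambda(1+t\theta)+(1+t)W\ge(1+t)\bigl(\Lambda(1+t\theta')-(1+t)W\bigr),$$
that is,
$$\Lambda t\bigl(1-\theta+(1+t)\theta'\bigr)\le(1+t)(2+t)W.$$
If $\theta<1$ or $\theta'>0$, the left side is at least $\Lambda t/(rn)$, contradicting the choice of $\Lambda$. Hence $\theta=1$ and $\theta'=0$.

It follows that each bicluster uses a single copy index, and that different biclusters use different indices. Drop the copy indices to obtain sets $\mathcal F_k,\mathcal S_k$ of lines of $A$. In terms of the averages in $A$, (12) now reads
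$$c_{ik}-\delta\ge c_{il}\quad(i\in\mathcal F_k),\qquad d_{jk}-\delta\ge d_{jl}\quad(j\in\mathcal S_k)$$
for all $k\ne l$. These inequalities prevent a line from belonging to two different clusters, and they imply (1). So $A$ has a consistent selection. ■

## 7 Concluding Remarks

For any fixed number $r\ge 2$ of biclusters, it is strongly $NP$-hard to find even one consistent submatrix, although the whole matrix is promised to be biclustering-admitting. Recognition is $NP$-complete already for 0–1 data. With a fixed positive rational parameter of separation, the fractional 0–1 model is hard before any objective function is chosen.

Theorem 1 uses entries that grow polynomially with the size of the matrix, and we have not tried to optimize the exponent. Proposition 1 shows that, for $r=2$, the values $0$ and $1$ do not suffice unless $P=NP$. We leave open whether some fixed finite set of values suffices, and how well the largest admitting submatrix of a 0–1 matrix can be approximated.
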